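# Richardson-Extrapolated Hamiltonian Flows Can Diverge for Controlled Brownian Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free continuous-time reinforcement learning replaces the generator by a value difference over a holding time $u$. Nguyen (2026) applies Richardson extrapolation to this difference and states that the resulting Hamiltonian flow converges, with second-order accuracy in $u$, on smooth uniformly elliptic problems. We show that this fails, and that further extrapolation does not repair it. For each Richardson rule of order at least two, we construct one high-dimensional problem with zero drift and zero reward. An action selects a constant positive definite covariance from a compact infinite set. For every sufficiently small $u$, the hard flow has a ray of spurious fixed points. It also has smooth solutions that start arbitrarily near the optimal value and grow exponentially for every step size. The entropy-regularized flow diverges from suitable smooth initial values at every temperature, provided the step size is at most an explicit multiple of $u$ and the reference measure satisfies a mild condition. Thus the unextrapolated rule is the only Richardson rule that converges on all such problems.

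## 1. Introduction

An agent that controls a diffusion without a model cannot evaluate the generator. It can hold an action for a time $u$ and compare values before and after. This estimates the advantage rate of Jia and Zhou (2023) with a bias of order $u$. Shrinking $u$ increases the variance of each sample, so it is attractive to remove the bias by extrapolation.

Nguyen (2026) does this inside a Hamiltonian value flow with step size $\tau$. Theorem 4.2 of that paper states that, for smooth uniformly elliptic problems, the iterates approach the optimal value geometrically up to an error $O(\tau+u^2)$. The statement is plausible, since a rule of this kind is second-order accurate for policy evaluation (Mou and Zhu, 2024). It also suggests that more nodes would give any desired order.

We show that the guarantee cannot hold beyond first order. Our example has no drift, no reward and no state-dependent coefficients. Each action alone gives a stable linear flow. The instability comes from the maximization over actions.

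**Contribution.** We prove three results.

(1) If the first weight exceeds one, a maximum of weighted sums of Gaussian convolutions can reproduce a periodic function exactly, up to an additive constant. The dimension, the covariances and the function are ours to choose.

(2) For every Richardson rule of order at least two, this gives one problem on which the hard flow has exponentially growing solutions and spurious fixed points for all small $u$. For the second-order rule, we obtain the largest possible range of growth rates for nonnegative eigenfunctions, apart from its endpoint.

(3) Divergence persists at every positive temperature, for suitable initial values, small steps and a mild condition on the reference measure.

The dimension is very large and we do not estimate it. The divergent initial values depend on $u$, and we do not claim that they are generic.

**Organization.** Section 2 defines the flows, Section 3 describes the construction, and Section 4 states the results. Appendix A discusses related work. Appendices B–D contain the full proofs.

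## 2. Preliminaries

### 2.1. Controlled diffusions

Consider $dX_t=b(X_t,a_t)\,dt+\sigma(X_t,a_t)\,dW_t$ on $\mathbb R^D$, with compact action space $\mathcal A$, bounded reward $r$ and discount $\beta>0$. Let $P_t^a$ and $L^a$ be the semigroup and generator under the fixed action $a$. The advantage rate is $q_V=r+L^aV-\beta V$.

Given a probability measure $\nu$ on $\mathcal A$ and a temperature $\alpha\ge0$, set

$$\mathcal Q^{(0)}(q)=\max_a q(\cdot,a),\qquad \mathcal Q^{(\alpha)}(q)=\alpha\log\int e^{q(\cdot,a)/\alpha}\,\nu(da)\quad(\alpha>0).$$

The optimal value $V^{(\alpha)}$ solves $\mathcal Q^{(\alpha)}(q_V)=0$.

### 2.2. Richardson rules

The Richardson rule of order $J$ with nodes $0<s_1<\dots<s_J$ differentiates, at $0$, the polynomial interpolant on $0,s_1,\dots,s_J$. Its weights are

$$c_j=\frac1{s_j}\prod_{i\ne j}\frac{s_i}{s_i-s_j},\qquad \gamma:=\sum_jc_j=\sum_j\frac1{s_j}.$$

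It estimates the advantage rate by

$$q_V^u=r+\frac{\mathcal K^aV-\gamma V}{u},\qquad \mathcal K^a=\sum_jc_je^{-\beta s_ju}P^a_{s_ju}.$$

Nguyen's extrapolated rule has nodes $(\frac12,1)$, weights $(4,-1)$ and $\gamma=3$.

We use two facts. First, for $J\ge2$,

$$c_1s_1=\prod_{i\ge2}(1-s_1/s_i)^{-1}>1+\sum_{i\ge2}s_1/s_i=\gamma s_1. \tag{1}$$

Second,

$$\sum_jc_je^{-s_j\zeta}<\gamma\qquad\text{for all }\zeta>0. \tag{2}$$

Indeed, Newton's interpolation formula for $f(s)=e^{-\zeta s}$ writes the left side minus the right side as $\sum_{i=1}^Jf[0,s_1,\dots,s_i]\prod_{j<i}(-s_j)$. Every term is negative.

### 2.3. Hamiltonian flows

Put $H_u^{(\alpha)}(V)=\mathcal Q^{(\alpha)}(q_V^u)$. The iteration under study is

$$V_{k+1}=V_k+\tau H_u^{(\alpha)}(V_k). \tag{3}$$

## 3. Formulation

### 3.1. Challenges for a counterexample

A *Brownian problem* has $b=0$, $r=0$ and $\sigma(x,a)=a^{1/2}$, where $\mathcal A$ is a compact set of positive definite matrices. Its optimal value is $0$ at every temperature. It satisfies the assumptions on dynamics and rewards in Nguyen (2026).

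In such a problem the operators $\mathcal K^a$ commute and are self-adjoint on $L^2$. By (2), every $\mathcal K^a-\gamma$ has a negative Fourier symbol, so no single action is unstable. An approximate growing solution would not suffice either. The negative weights remove the comparison principle, so small errors could later destroy the growth. We therefore build an exact solution.

### 3.2. Fitting the actions to a value function

We choose the value function first and the actions afterwards.

**Step 1: Use only the first node.** We design a bump $\Theta$ that steepens rapidly away from its center. Suppose for now that drift is allowed. From any state, some drift and noise lead inside the bump at the first node and outside it at all later nodes. The estimator then collects the weight $c_1$, which exceeds the total weight $\gamma$ by (1).

**Step 2: Obtain drift from curvature.** We evaluate a periodic version of $\Theta$ in curved coordinates. Noise tangent to their level sets produces drift through Itô's correction. Many auxiliary variables make this drift almost deterministic. At the wrong state, the same noise is no longer tangent and scatters the process.

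**Step 3: Remove the error.** Each action's estimate, minus the target, now has one nondegenerate maximum. We adjust the action until this maximum has a prescribed location and height. Doing so at every state gives an exact equation.

## 4. Theoretical analysis

Throughout, $Z$ is a standard Gaussian vector.

**Theorem 1 (Exact envelope).** *Let $J\ge2$ and $1=s_1<\dots<s_J$. Let $C_1,\dots,C_J$ be smooth real functions with $C_1>1$ on $[0,1]$. There exist a dimension $D$, a compact set $\mathcal A$ of positive definite $D\times D$ matrices, a number $c>0$, and periodic $C^5$ functions $\phi_p:\mathbb R^D\to[0,1]$ such that*

$$\max_{a\in\mathcal A}\ \sum_jC_j(p)\,\mathbb E\,\phi_p\big(X+\sqrt{s_j}\,a^{1/2}Z\big)=\phi_p(X)+c$$

*for all $p\in[0,1]$ and $X\in\mathbb R^D$. For each $p$, the maximizer is unique for almost every $X$.*

The parameter $p$ lets one action set serve every small holding time. Appendix C proves the theorem by the three steps above.

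**Theorem 2 (Divergence and spurious solutions).** *Fix a Richardson rule of order $J\ge2$ and numbers $\lambda,\epsilon_0>0$ with*

$$\gamma+\lambda<c_1e^{-s_1\epsilon_0}. \tag{4}$$

*There is a Brownian problem with the following property. Whenever $0<\beta u\le\epsilon_0$, there are strictly positive periodic functions $\psi,\psi_0\in C_b^5$ with*

$$H_u^{(0)}(\psi)=\frac\lambda u\,\psi,\qquad H_u^{(0)}(\psi_0)=0.$$

*Hence, for all $M,\tau>0$, the hard iteration (3) started at $M\psi$ gives $V_k=M(1+\lambda\tau/u)^k\psi$, and $M\psi_0$ is a fixed point.*

By (1), admissible $\lambda,\epsilon_0$ always exist. The spurious solutions have zero Bellman residual and arbitrarily large error, so changing the ODE solver cannot remove them.

For Nguyen's rule, (4) reads $3+\lambda<4e^{-\epsilon_0/2}$. This range is sharp up to its endpoint. If a bounded $\psi\ge0$ satisfies $H_u^{(0)}(\psi)=\lambda\psi/u$ with $r=0$, dropping the negative term gives $(3+\lambda)\sup\psi\le4e^{-\beta u/2}\sup\psi$.

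For positive temperatures, we assume that for some $\varkappa>0$,

$$\nu\big(B(a,\varepsilon)\big)\ge\varepsilon^{\varkappa}\quad\text{for all }a\in\mathcal A\text{ and all sufficiently small }\varepsilon. \tag{5}$$

Every compact subset of a Euclidean space carries such a measure: mix the uniform measures on minimal $2^{-i}$-nets with weights $2^{-i}$.

**Theorem 3 (Divergence at every temperature).** *Take the problem of Theorem 2 and assume (5). Let $0<\beta u\le\epsilon_0$, $\alpha>0$ and $0<\tau\le2u/\gamma$. There are $V_0\in C_b^5$ and $M>0$ such that the iterates (3) satisfy*

$$(1+\lambda\tau/u)^{-k}\,V_k\to M\psi\quad\text{uniformly}.$$

**Proof sketch.** On the growing solution, the temperature relative to the amplitude decays geometrically. We correct for it by a Lyapunov–Perron argument, using the uniqueness of the maximizer in Theorem 1. Appendix D proves Theorems 2 and 3. ∎

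All these iterates belong to $C_b^5$. They contradict the value bound in Theorem 4.2 of Nguyen (2026), even if its constants may depend on $u$, $\tau$ and $V_0$. That proof applies a local error estimate to every iterate with one constant. The constant depends on derivatives of the iterate, which need not stay bounded.

For completeness, we record the standard first-order guarantee.

**Proposition 4 (First order).** *Let $J=1$, $s_1=1$ and $\tau\le u$. In any control problem whose optimal value is a bounded classical solution with $\|q^u_{V^{(\alpha)}}-q_{V^{(\alpha)}}\|_\infty\le Cu$,*

$$\|V_k-V^{(\alpha)}\|_\infty\le\Big(1-\frac\tau u(1-e^{-\beta u})\Big)^k\|V_0-V^{(\alpha)}\|_\infty+\frac{Cu^2}{1-e^{-\beta u}}.$$

**Proof.** The update is $(1-\tau/u)V+\tau\mathcal Q^{(\alpha)}(r+e^{-\beta u}P_u^aV/u)$. Since $\mathcal Q^{(\alpha)}$ is nonexpansive, this is a contraction with the displayed factor. It moves $V^{(\alpha)}$ by at most $C\tau u$. Sum the geometric series. ∎

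## 5. Conclusion

Smoothness and uniform ellipticity do not make the extrapolated Hamiltonian flow convergent. Among Richardson rules, first order is the limit of a guarantee covering all such problems and all smooth initial values. The CT-SAC update in the main text of Nguyen (2026) uses the first-order rule and is not affected. Our example also leaves untouched low dimensions, control of the drift alone, and modified flows.

## Appendix A. Related works

**High-order continuous-time RL.** Mou and Zhu (2024) and Zheng et al. (2026) study multistep generator estimates for policy evaluation, where there is no maximization. Zhu et al. (2025) obtain higher order for control by extrapolating the drift and covariance inside the HJB equation, which is a different scheme. Mou (2026) uses ellipticity to stabilize one-step value learning when only the drift is controlled.

**Non-monotone updates.** Daley et al. (2024) show that a negatively weighted multistep return can diverge on a two-state chain. Their instability is linear, whereas every constant action is stable here. Barles and Souganidis (1991) prove convergence of monotone, stable and consistent schemes. Without monotonicity, Pooley et al. (2003) observe incorrect limits numerically, while Bokanowski et al. (2021) prove stability of a second-order scheme in one dimension. We know of no earlier divergence example for Richardson generator estimates with uniformly elliptic constant coefficients.

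**Borrowed ideas.** Producing normal drift from tangential noise underlies the stochastic representation of mean curvature flow (Buckdahn et al., 2001; Soner and Touzi, 2003). Choosing a solution first and then fitting an operator to it is the strategy of Nadirashvili and Vlăduţ (2007). Appendix D uses the classical Lyapunov–Perron method.

## Appendix B. Gaussian estimates

We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. We use Anderson's inequality (1955) in the form $\Pr(|b+\sigma Z|\le R)\le\Pr(|\sigma Z|\le R)$, for a vector $b$ and a scalar $\sigma$.

**Lemma B.1 (Concentration).** *Let $\xi=b+AZ+E$ and $\xi'=b'+A'Z+E'$, where $E,E'$ may depend on $Z$. Suppose that $|b|,|b'|,\|A\|_F,\|A'\|_F\le K$, and that $\|A\|_{\rm op},\|A'\|_{\rm op},\|E\|_{L^4},\|E'\|_{L^4}\le\varepsilon$, with $\varepsilon\le1\le K$. Then, for an absolute constant $C$,*

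$$\big\|\langle\xi,\xi'\rangle-\langle b,b'\rangle-\operatorname{tr}(A^\top A')\big\|_{L^2}\le CK\varepsilon.$$

**Proof.** The terms linear in $Z$ have $L^2$ norm at most $K\varepsilon$. The quadratic term has variance at most $2\|A^\top A'\|_F^2\le2K^2\varepsilon^2$. Hölder's inequality bounds the terms containing $E$ or $E'$, since $\|b+AZ\|_{L^4}\le3K$. ∎

**Lemma B.2 (Periodic small balls).** *Let $B$ have $m$ rows and $\|B\|_F\ge K$. If $\ell>4R_*$, then for every $b$,*

$$\Pr\big(\operatorname{dist}(b+BZ,\ell\mathbb Z^m)\le R_*\big)\le\frac{16}{K^2}+\frac{eR_*}K+\frac{2R_*(1+K\sqrt m)}\ell.$$

**Proof.** Suppose $\|B\|_F\le\ell/K$. Then $|BZ|\le\ell/4$ except with probability $16/K^2$, and on this event only one lattice point can matter. For any $b'$,

$$\Pr(|b'+BZ|\le R_*)\le e\,\mathbb E\,e^{-|b'+BZ|^2/R_*^2}\le e\det(I+2BB^\top/R_*^2)^{-1/2}\le eR_*/K.$$

Otherwise some coordinate of $BZ$ has standard deviation $\sigma\ge\ell/(K\sqrt m)$. Its density modulo $\ell$ is at most $1/\ell+1/\sigma$, which gives the last term. ∎

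## Appendix C. Proof of the exact envelope (Theorem 1)

Choose $c>0$ and an interval $I$ of length at most $3/2$, closed and containing $[0,1]$ in its interior, such that $C_1>1+2c$ on $I$. In this appendix, a *constant* depends only on these choices, the nodes and the functions $C_j$. In particular it does not depend on any growing dimension. Bounds on derivatives always refer to unit directions.

### C.1. A profile with drift

Set $h(w)=(1-w)_+^6$ and $F(Y)=\cosh\sqrt Y-1$. The power series of $F$ has nonnegative coefficients, and $F'\ge1/2$ on $[0,\infty)$.

Split $x\in\mathbb R^m$, $m=nd$, into blocks $x_1,\dots,x_n\in\mathbb R^d$. For $\mathbf t\in[0,\infty)^n$ define

$$w_{\mathbf t}(x)=\delta\sum_{i=1}^nF(|x_i|^2+\mathbf t_i),\qquad \Theta=h(w_0).$$

Define $R$ by $\delta F(R^2)=1$. Then $\Theta$ vanishes unless $|x_i|\le R$ for all $i$. Let $\mathbf 1_i$ be the $i$th unit vector of $\mathbb R^n$.

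**Lemma C.1.** *There are constants $\delta,n,\rho,\chi>0$ with the following property. For each $x^\circ\in\mathbb R^m$, there are a block $i^\circ$ and $C^4$ functions $v\in\mathbb R^m$, $t>0$ of*

$$(\bar x,\bar p,\bar c)\in\bar B(x^\circ,\rho)\times I\times[c/2,2c],$$

*whose derivatives of orders one to four are bounded by a constant, such that:*

*(a) $|\bar x+v|\le R\sqrt n$ and $R^2/\sqrt{s_2}\le t\le R^2$.*

*(b) For all $x$ and all $\mathbf t'\in[0,\infty)^n$,*

$$C_1(\bar p)\,h\big(w_{t\mathbf 1_{i^\circ}+\mathbf t'}(x+v)\big)-\Theta(x)\le\bar c-\chi\min\big(1,|x-\bar x|^2+|\mathbf t'|_1\big),$$

*with equality at $x=\bar x$, $\mathbf t'=0$.*

**Proof.** *Choice of constants.* For $w\ge0$ let

$$T(w)=1-\Big(\frac{h(w)+\bar c}{C_1(\bar p)}\Big)^{1/6},\qquad\text{so that}\qquad C_1(\bar p)\,h(T(w))=h(w)+\bar c.$$

The function $T$ is $C^5$ and constant on $[1,\infty)$. It is concave, because the subtracted term is an $\ell^6$ norm of nonnegative convex functions. Also $T'=C_1(\bar p)^{-1/6}(h/(h+\bar c))^{5/6}$. So there are constants $T_0>0$ and $\kappa_0<1$ with

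$$T_0\le T\le1-T_0,\qquad 0\le T'\le\kappa_0.$$

Make the following choices in order.

- Take $\rho_1\in(0,1/2]$ with $e^{-2\rho_1}\ge(1+\kappa_0)/2$.
- Take $\delta$ so small that $\delta F(1+R^2/\sqrt{s_2})\le T_0$. This is possible because $F(1+R^2/\sqrt{s_2})/F(R^2)\to0$ as $R\to\infty$.
- Take $n\ge4/(\delta\rho_1^2)$.
- Take $\rho\le\rho_1$ below the distance between $\{w_0\le1\}$ and $\{w_0\ge2\}$. This is a constant choice, since $\nabla w_0$ is bounded on $\{w_0\le2\}$ independently of $d$.

Write $\bar w=w_0(\bar x)$ and $\kappa=T'(\bar w)$. If $w_0(x^\circ)\le2$, some block $i^\circ$ has $|x^\circ_{i^\circ}|\le\rho_1$, and then $|\bar x_{i^\circ}|\le2\rho_1\le1$. Otherwise $\kappa=0$ throughout the ball, and we take any $i^\circ$.

*Definition of $v$ and $t$.* We define $\tilde x=\bar x+v$. For $i\ne i^\circ$, let $\tilde x_i$ be the nonnegative multiple of $\bar x_i$ with $\sinh|\tilde x_i|=\kappa\sinh|\bar x_i|$. Squaring this identity shows that $F(|\tilde x_i|^2)\le\kappa F(|\bar x_i|^2)$. Define $Y$ by

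$$\delta F(Y)=T(\bar w)-\delta\sum_{i\ne i^\circ}F(|\tilde x_i|^2).$$

The right side is less than $1$ and at least $T(\bar w)-\kappa\bar w\ge T(0)\ge T_0$. Thus $1+R^2/\sqrt{s_2}\le Y\le R^2$. Put

$$\tilde x_{i^\circ}=\kappa\,\frac{F'(|\bar x_{i^\circ}|^2)}{F'(Y)}\,\bar x_{i^\circ},\qquad t=Y-|\tilde x_{i^\circ}|^2.$$

Then $|\tilde x_{i^\circ}|\le\kappa|\bar x_{i^\circ}|\le1$ and $w_{t\mathbf 1_{i^\circ}}(\tilde x)=T(\bar w)$. This proves (a) and the equality in (b).

Each $\tilde x_i$ is $\bar x_i$ times a $C^4$ function of $\bar p$, $\bar c$ and the squared block norms, and it vanishes when $\bar w\ge1$. This gives the derivative bounds.

*A quadratic gap in each block.* Let $t_i=t$ if $i=i^\circ$, and $t_i=0$ otherwise. On $\mathbb R^d$ define $g_i(x)=F(|x+v_i|^2+t_i)-\kappa F(|x|^2)$. We claim that, for a constant $\chi_1>0$,

$$g_i(x)\ge g_i(\bar x_i)+\chi_1|x-\bar x_i|^2. \tag{6}$$

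For $\kappa=0$ this follows from $v_i=-\bar x_i$ and $F'\ge1/2$.

Suppose $\kappa>0$. Then $r_0=|\bar x_i|\le R$, and $v_i$ points opposite to $\bar x_i$. Put $r=|x|$, and let $\vartheta$ be the angle between $x$ and $\bar x_i$, arbitrary if either is zero. Since $F'\ge1/2$,

$$g_i(x)\ge\varphi(r)+|v_i|\,r(1-\cos\vartheta),\qquad \varphi(r):=F\big((r-|v_i|)^2+t_i\big)-\kappa F(r^2).$$

By construction $\varphi(r_0)=g_i(\bar x_i)$ and $\varphi'(r_0)=0$. Moreover $|x-\bar x_i|^2=(r-r_0)^2+2rr_0(1-\cos\vartheta)$. It therefore suffices to bound $\varphi''$ and $|v_i|/r_0$ below.

For $i\ne i^\circ$, the function $\varphi''(r)=\cosh(r-|v_i|)-\kappa\cosh r$ equals its own second derivative and is stationary at $r_0$. Hence it equals $\varphi''(r_0)\cosh(r-r_0)$, where

$$\varphi''(r_0)=\sqrt{1+\kappa^2\sinh^2r_0}-\kappa\cosh r_0\ge\frac{1-\kappa_0^2}{2\cosh R}.$$

Also $|v_i|\cosh R\ge\sinh r_0-\sinh(r_0-|v_i|)\ge(1-\kappa_0)r_0$.

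For $i=i^\circ$, we have $(1-\kappa_0)r_0\le|v_i|\le2\rho_1$. The function $r\mapsto F(r^2+t)-F(r^2)$ is convex, so

$$\varphi''(r)\ge\cosh(r-|v_i|)-\kappa\cosh r\ge e^{-2\rho_1}-\kappa_0\ge(1-\kappa_0)/2.$$

This proves (6).

*Conclusion.* Sum (6) over the blocks, and use $F'\ge1/2$ and the concavity of $T$:

$$\begin{aligned}w_{t\mathbf 1_{i^\circ}+\mathbf t'}(x+v)&\ge T(\bar w)+\kappa(w_0(x)-\bar w)+\delta\chi_1|x-\bar x|^2+\tfrac\delta2|\mathbf t'|_1\\&\ge T(w_0(x))+\delta\chi_1|x-\bar x|^2+\tfrac\delta2|\mathbf t'|_1.\end{aligned}$$

Apply the nonincreasing function $C_1(\bar p)h$. Since $T\le1-T_0$ and $h'$ is bounded away from zero on $[0,1-T_0/2]$, we obtain (b). ∎

### C.2. Curved coordinates

Let $N\ge4$ and $d=2^{N+2}$. Write $\mathbf y=(p,y)\in I\times\mathbb R^N$. In Sections C.2–C.4, $\nabla$ differentiates in $y$ only. Define

$$L(\mathbf y)=(2^{N+1}N)^{-1/2}\big(\cos(\mathbf k\cdot\mathbf y),\ \sin(\mathbf k\cdot\mathbf y)\big)_{\mathbf k\in\{\pm1\}^{N+1}},$$

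viewed as a vector in the first block of $\mathbb R^m$. For $1\le l\le m$, with $e_l$ the $l$th unit vector, put

$$\Psi_l=L+\varsigma\,U e_l,\qquad U(y)=\cos2(y_1+y_3)+\cos2(y_2+y_3)+\cos2(y_1+y_2+2y_3).$$

These maps are periodic in $y$ under the lattice $\Gamma=\{\pi j:\ j\in\mathbb Z^N,\ \sum_ij_i\text{ even}\}$.

**Lemma C.2.** *If $\varsigma>0$ is small enough, depending on $N$, then:*

*(a) For every $\mathbf e\in\mathbb R^{N+1}$,*

$$\tfrac12|\mathbf e|\le\|\partial_{\mathbf e}\nabla\Psi_l\|_F\le2|\mathbf e|,\qquad \|\partial_{\mathbf e}\nabla\Psi_l\|_{\rm op}\le2N^{-1/2}|\mathbf e|.$$

*(b) With distances taken in $I\times\mathbb R^N/\Gamma$,*

$$\|\nabla\Psi_l(\mathbf y)-\nabla\Psi_l(\mathbf y')\|_F\ge\tfrac12\min\big(1,\operatorname{dist}(\mathbf y,\mathbf y')\big).$$

*(c) There are diagonal matrices $\Delta(y)$, bounded in $y$, with $\frac12\operatorname{tr}(\Delta(y)\nabla^2\Psi_l(\mathbf y))=e_l$ for all $l$.*

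**Proof.** Let $\mathbf k=(k_0,k)$ be uniform on $\{\pm1\}^{N+1}$. For $\xi\in\mathbb R^N$, the fourth-moment bound for sign sums gives

$$|(\partial_{\mathbf e}\nabla L)\xi|^2=N^{-1}\,\mathbb E(\mathbf k\cdot\mathbf e)^2(k\cdot\xi)^2\le3N^{-1}|\mathbf e|^2|\xi|^2.$$

Summing the identity over a basis gives $\|\partial_{\mathbf e}\nabla L\|_F=|\mathbf e|$.

Next, writing $y_0=p$,

$$\|\nabla L(\mathbf y)-\nabla L(\mathbf y')\|_F^2=2\Big(1-\prod_{i=0}^N\cos(y_i-y_i')\Big).$$

We have $|p-p'|<\pi/2$. If the product is positive, subtracting an element of $\Gamma$ puts all the differences in $(-\pi/2,\pi/2)$. The product is then at most $e^{-\operatorname{dist}^2/2}$. In either case the right side is at least $\frac12\min(1,\operatorname{dist}^2)$. Taking $\varsigma$ small proves (a) and (b).

Every traceless diagonal $\Delta$ has $\operatorname{tr}(\Delta\nabla^2L)=0$, since $k_i^2=1$. The numbers $\partial_1^2U,\partial_2^2U,\partial_3^2U$ never vanish together. If they did, all three cosines in $U$ would vanish, which is impossible because the third angle is the sum of the first two. Choose the first three entries of $\Delta$ proportional to these numbers, normalize them, and use the fourth entry to cancel the trace. This proves (c). ∎

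### C.3. The function and the actions

We introduce a period $\ell$, a number of copies $G$ and an amplitude $\Lambda$. A quantity is $o(1)$ if it can be made uniformly small by choosing **first $N$, then $\ell$, then $G$, and then $\Lambda$** large.

The state is $X=(z,(y_{lg}))$, where $z\in\mathbb R^m$ and $y_{lg}\in\mathbb R^N$ for $l\le m$, $g\le G$. Write $\mathbf y_{lg}=(p,y_{lg})$. From now on, $\mathbf y$ denotes the collection $(p,(y_{lg}))$. Define

$$x=z-\Lambda\sum_{l,g}\Psi_l(\mathbf y_{lg}),\qquad \phi_p(X)=\Theta_\ell(x):=\sum_{j\in\mathbb Z^m}\Theta(x+\ell j).$$

For large $\ell$ the summands have disjoint supports. Thus $\phi_p$ is periodic, $C^5$ and takes values in $[0,1]$.

We use $\omega=(x,\mathbf y)$ as coordinates for $(p,X)$ on

$$\Omega=(\mathbb R^m/\ell\mathbb Z^m)\times I\times(\mathbb R^N/\Gamma)^{mG}.$$

We give $\Omega$ the flat metric

$$|\omega|^2=|x|^2+\|\mathbf y\|^2,\qquad \|\mathbf y\|^2=\frac{\ell^2\Lambda}{G}\sum_{l,g}|\mathbf y_{lg}|^2.$$

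Fix $\omega^\circ=(x^\circ,\mathbf y^\circ)$ with $p^\circ\in[0,1]$, represented so that $\|x^\circ\|_\infty\le\ell/2$. All estimates below are uniform in $\omega^\circ$. We construct an action for every

$$\varpi=(\bar\omega,\bar c)\in\bar B(\omega^\circ,\rho)\times[c/2,2c],\qquad \bar\omega=(\bar x,\bar{\mathbf y}).$$

Take $i^\circ,v,t$ from Lemma C.1. Put

$$\bar Q=\frac{\ell^2}{2G}\sum_{l,g}\operatorname{tr}\nabla^2\Psi_l(\mathbf y^\circ_{lg}).$$

Choose $z^\circ\in\ell\mathbb Z^m$ nearest to $\bar Q-x^\circ$, and set

$$\theta=\frac{z^\circ-\bar Q-v}{\ell^2},\qquad S_{lg}=I+\theta_l\,\Delta(y^\circ_{lg}).$$

Lemma C.1(a) gives $\|\theta\|_\infty\le1/\ell$ for large $\ell$. So $S_{lg}-I$ and its first two derivatives in $\varpi$ are $o(1)$.

Let $Z_0$ and $Z_{lg}$ be independent standard Gaussian vectors, and let $\Pi_i$ project onto block $i$. Our action is the covariance matrix of $(\zeta,(\eta_{lg}))$, where

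$$\eta_{lg}=\frac{\ell}{\sqrt{\Lambda G}}\,S_{lg}^{1/2}Z_{lg},\qquad \zeta=A_0Z_0+\Lambda\sum_{l,g}\nabla\Psi_l(\bar{\mathbf y}_{lg})\,\eta_{lg},\qquad A_0=\sqrt{t/d}\;\Pi_{i^\circ}+\Lambda^{-1}I.$$

This covariance is positive definite, because the map from the Gaussian vectors is block triangular with invertible diagonal blocks.

Start from any $\omega$ and add the increment $\sqrt s(\zeta,(\eta_{lg}))$ to $X$. By Taylor's formula, the new $x$-coordinate is exactly

$$\xi_s=x+\sqrt s\,(A_0Z_0+BZ)-Q_s. \tag{7}$$

Here $Z=(Z_{lg})$, and

$$BZ=\ell\sqrt{\Lambda/G}\,\sum_{l,g}\big(\nabla\Psi_l(\bar{\mathbf y}_{lg})-\nabla\Psi_l(\mathbf y_{lg})\big)S_{lg}^{1/2}Z_{lg},$$

$$Q_s=\frac{s\ell^2}G\sum_{l,g}\int_0^1(1-r)\,\nabla^2\Psi_l(p,y_{lg}+r\sqrt s\,\eta_{lg})\big[S_{lg}^{1/2}Z_{lg},S_{lg}^{1/2}Z_{lg}\big]\,dr.$$

Define

$$f(\omega;\varpi)=\sum_jC_j(p)\,\mathbb E\,\Theta_\ell(\xi_{s_j})-\Theta_\ell(x).$$

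We need actions for which $f\le c$ on $\Omega$, with equality at a prescribed point.

### C.4. Comparison with the profile

For a displacement $\mathbf e$ of $\mathbf y$, define a matrix $B_0[\mathbf e]$ by

$$B_0[\mathbf e]Z=-\ell\sqrt{\Lambda/G}\,\sum_{l,g}\partial_{\mathbf e_{lg}}\nabla\Psi_l(\mathbf y^\circ_{lg})\,Z_{lg}.$$

By Lemma C.2(a),

$$\tfrac12\|\mathbf e\|\le\|B_0[\mathbf e]\|_F\le2\|\mathbf e\|,\qquad \|B_0[\mathbf e]\|_{\rm op}\le2N^{-1/2}\|\mathbf e\|. \tag{8}$$

Set $\mathbf t'_i=\|\Pi_iB_0[\mathbf y-\bar{\mathbf y}]\|_F^2$ and

$$f_0(\omega;\varpi)=C_1(\bar p)\,h\big(w_{t\mathbf 1_{i^\circ}+\mathbf t'}(x+v)\big)-\Theta(x).$$

Lemma C.1(b) and (8) give

$$f_0\le\bar c-\tfrac\chi4\min(1,|\omega-\bar\omega|^2),\qquad f_0(\bar\omega;\varpi)=\bar c. \tag{9}$$

For a constant $K\ge1$, let $\mathcal R=\{|x-\bar x|\le K^2,\ \|\mathbf y-\bar{\mathbf y}\|\le K\}$. On $\mathcal R$, the derivatives of $f_0$ in $(\omega,\varpi)$ up to order three are bounded by a constant. Indeed, $f_0$ depends on the blocks only through their squared norms and $\mathbf t'$.

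**Lemma C.3.** *If the constant $K$ is large enough, then:*

*(a) On $\mathcal R$, the difference $f-f_0$ and its first two derivatives in $(\omega,\varpi)$ are $o(1)$.*

*(b) Outside $\mathcal R$, $f\le c/4$.*

**Proof.** *Expansion of the increment.* As $\Lambda\to\infty$, each $\eta_{lg}$ tends to zero. The variable $Q_s$ then converges to a sum of $mG$ independent quadratic forms, each of size $O(1/G)$ for fixed $N,\ell$. Thus, uniformly on $\Omega$,

$$\|Q_s-\mathbb EQ_s\|_{L^4}=o(1)\qquad(s=s_1,\dots,s_J). \tag{10}$$

Suppose $\|\mathbf y-\bar{\mathbf y}\|\le K$. Then $\mathbf y_{lg}$ and $\bar{\mathbf y}_{lg}$ tend to $\mathbf y^\circ_{lg}$ as $\Lambda\to\infty$. By Lemma C.2(c), the limiting mean of $Q_s$ is $s(\bar Q+\ell^2\theta)=s(z^\circ-v)$. Taylor expansion also gives $B=B_0[\mathbf y-\bar{\mathbf y}]+o(1)$ in Frobenius norm. Hence

$$\xi_s+sz^\circ=x+sv+\sqrt s\,\Big(\sqrt{t/d}\;\Pi_{i^\circ}Z_0+B_0[\mathbf y-\bar{\mathbf y}]Z\Big)+E,\qquad \|E\|_{L^4}=o(1). \tag{11}$$

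The first two derivatives of $E$ are also $o(1)$ in $L^4$. To see this, consider the three ways in which the variables enter.

- A unit derivative in $\mathbf y$ or $\bar{\mathbf y}$ contributes a factor $O(\Lambda^{-1/2})$. In $B$, one such factor cancels the prefactor and gives $B_0$, and the remaining terms vanish. In $Q_s$, these derivatives vanish directly.
- Derivatives of $S_{lg}$ contribute $o(1)$ to $B$. In the limit of $Q_s$, they contribute the derivatives of its mean $s(z^\circ-v)$ and a centered independent sum of size $O(G^{-1/2})$.
- The dependence on $t$ is displayed exactly in (11), and $t$ is bounded below.

*The later nodes.* Let $j\ge2$ and take any $\omega\in\Omega$. Conditionally on the $Z_{lg}$, block $i^\circ$ of $\xi_{s_j}$ is a fixed vector plus $\sigma Z'$, where $Z'$ is standard Gaussian in $\mathbb R^d$. By Lemma C.1(a), $d\sigma^2$ lies between $\sqrt{s_2}R^2$ and a constant.

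Outside an event of probability $o(1)$, we have $|\sigma Z'|\le\ell/4$, so only one translate of the support can be reached. Anderson's inequality gives

$$\Pr\big(\xi_{s_j}\in\operatorname{supp}\Theta_\ell\big)\le o(1)+\Pr\big(|Z'|^2/d\le s_2^{-1/2}\big)=o(1).$$

So the later nodes contribute $o(1)$ to $f$ everywhere. On $\mathcal R$, (11) bounds the first two derivatives of $\xi_{s_j}$ in $L^4$. By Cauchy–Schwarz, these nodes also contribute $o(1)$ to the first two derivatives of $f$.

*The first node on $\mathcal R$.* Put $\xi=\xi_1+z^\circ$. Its $L^4$ norm is bounded by a constant, so $\Pr(|\xi|\ge\ell/2)=o(1)$. The same Cauchy–Schwarz estimate lets us replace $\Theta_\ell(\xi)$ by $\Theta(\xi)$. Also $\Theta_\ell(x)=\Theta(x)$ on $\mathcal R$, and $C_1(p)-C_1(\bar p)$ is $o(1)$ with two derivatives.

Now $\Theta(\xi)$ is a fixed function, with three bounded derivatives, of the $n$ variables $|\xi_i|^2$. Let $\partial$ be a unit directional derivative in $(\omega,\varpi)$. By (8) and (11), each block of $\xi$, $\partial\xi$ and $\partial^2\xi$ satisfies Lemma B.1 with a constant size bound and $\varepsilon=o(1)$. Apply that lemma to

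$$|\xi_i|^2,\qquad 2\langle\xi_i,\partial\xi_i\rangle,\qquad 2|\partial\xi_i|^2+2\langle\xi_i,\partial^2\xi_i\rangle.$$

In $L^2$, these are within $o(1)$ of $|x_i+v_i|^2+t_i+\mathbf t'_i$ and its first two derivatives, respectively. The chain rule proves (a).

*The first node outside $\mathcal R$.* Suppose first that $\operatorname{dist}(\mathbf y,\bar{\mathbf y})>K$. Since $S_{lg}\succeq\frac12I$, Lemma C.2(b) gives

$$\|B\|_F^2\ge\tfrac18\min(K^2,\ell^2\Lambda/G)=K^2/8.$$

Use (7) and (10), condition on $Z_0$, and apply Lemma B.2 with $R_*=R\sqrt n+1$. The probability of reaching $\operatorname{supp}\Theta_\ell$ is at most $C/K+o(1)$, where $C$ does not depend on $K$.

In the remaining case, $\|\mathbf y-\bar{\mathbf y}\|\le K$ and $\operatorname{dist}(x,\bar x)>K^2$. Then $x+v$ is at distance at least $K^2-R\sqrt n$ from $\ell\mathbb Z^m$. The noise in (11) has $L^2$ norm at most $CK$, so Chebyshev's inequality gives probability at most $C/K^2$.

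Since $0\le\Theta_\ell\le1$, a large constant $K$ gives (b). ∎

### C.5. Exact contact

By (9), the Hessian of $f_0$ in $\omega$ at $\bar\omega$ is at most $-\frac\chi2I$. The third-derivative bound and Lemma C.3(a) show that the Hessian of $f$ is at most $-\frac\chi8I$ on a ball of constant radius about $\bar\omega$. By (9) and Lemma C.3, every global maximizer of $f$ lies within $o(1)$ of $\bar\omega$.

Thus $f$ has a unique maximizer $\hat\omega(\varpi)$ on $\Omega$, and its maximum is $\hat c(\varpi)=\bar c+o(1)$. The implicit function theorem gives

$$D\hat\omega=-f_{\omega\omega}^{-1}f_{\omega\varpi},\qquad D\hat c=f_\varpi,$$

with the right sides evaluated at $\hat\omega$. The same formulas hold for $f_0$, whose maximizer and maximum are exactly $(\bar\omega,\bar c)$. Therefore the map $\Phi(\varpi)=(\hat\omega,\hat c)$ is within $o(1)$ of the identity in $C^1$.

Fix $N,\ell,G,\Lambda$ large enough. For each $\omega\in\bar B(\omega^\circ,\rho/2)$, the map

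$$\varpi\mapsto\varpi+(\omega,c)-\Phi(\varpi)$$

is a contraction of $\bar B(\omega^\circ,\rho)\times[c/2,2c]$ into itself. Its fixed point depends continuously on $\omega$. It defines an action for which **$f\le c$ on all of $\Omega$, with equality only at $\omega$.**

Cover the compact set $\Omega\cap\{p\in[0,1]\}$ by finitely many such open balls $\mathcal B_i$ of radius $\rho/2$. Let $a_i$ be the corresponding continuous maps into covariance matrices. Define

$$\mathcal A=\bigcup_ia_i\Big(\bar{\mathcal B}_i\setminus\bigcup_{j<i}\mathcal B_j\Big).$$

This is a compact set of positive definite matrices. Every action satisfies $f\le c$, and every point with $p\in[0,1]$ is a point of equality for some action. This proves the identity in Theorem 1.

Two different actions can attain equality at the same point only on one of the spheres $\partial\mathcal B_i$. These meet each slice of fixed $p$ in a null set, which proves uniqueness almost everywhere. ∎

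## Appendix D. Proofs of divergence

### D.1. Proof of Theorem 2

Choose a smooth curve $p\mapsto(\epsilon(p),\lambda(p))$ in $[0,\epsilon_0]\times[0,\lambda]$ whose restriction to $[0,1]$ covers $[0,\epsilon_0]\times\{0,\lambda\}$. Apply Theorem 1 with nodes $s_j/s_1$ and

$$C_j(p)=\frac{c_je^{-s_j\epsilon(p)}}{\gamma+\lambda(p)}.$$

Condition (4) gives $C_1>1$. The resulting action set does not depend on $u$ or $\beta$.

Fix $0<\beta u\le\epsilon_0$ and $\lambda'\in\{0,\lambda\}$. Choose $p$ with $(\epsilon(p),\lambda(p))=(\beta u,\lambda')$, and put $\varphi(x)=\phi_p(x/\sqrt{s_1u})$. Brownian scaling gives

$$\max_a\mathcal K^a\varphi=(\gamma+\lambda')(\varphi+c).$$

By (2), $\mathcal K^a1=\gamma-\beta_u$ for a number $\beta_u>0$ independent of $a$. The strictly positive function

$$\psi'=\varphi+\frac{(\gamma+\lambda')c}{\lambda'+\beta_u}$$

therefore satisfies $\max_a\mathcal K^a\psi'=(\gamma+\lambda')\psi'$. That is, $H_u^{(0)}(\psi')=\lambda'\psi'/u$. The two choices of $\lambda'$ give $\psi$ and $\psi_0$. The remaining claims follow from the positive homogeneity of $H_u^{(0)}$. ∎

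### D.2. Proof of Theorem 3

Work in $L^2$ of the period torus of $\psi$. The Gaussian kernels on this torus are bounded and Lipschitz in $a\in\mathcal A$. Hence

$$\|\mathcal K^aw\|_\infty\le C\|w\|_2,\qquad \|(\mathcal K^a-\mathcal K^{a'})w\|_\infty\le C|a-a'|\,\|w\|_2. \tag{12}$$

Let $\pi(x)$ be the almost everywhere unique maximizer of $\mathcal K^a\psi(x)$. The operator $\mathcal K^\pi w(x)=\mathcal K^{\pi(x)}w(x)$ has a bounded kernel, so it is compact.

**Step 1: Rescaling.** Put $\bar\tau=\tau/u$, $g=1+\lambda\bar\tau$ and $\varepsilon_k=\alpha u/(Mg^k)$. Write $V_k=Mg^k(\psi+w_k)$. Then (3) becomes

$$w_{k+1}=\mathcal Lw_k+\frac{\bar\tau}g\,\mathcal N_{\varepsilon_k}(w_k), \tag{13}$$

where

$$\mathcal L=\frac{(1-\gamma\bar\tau)I+\bar\tau\mathcal K^\pi}g,\qquad \mathcal N_\varepsilon(w)=\varepsilon\log\int e^{\mathcal K^a(\psi+w)/\varepsilon}\,\nu(da)-(\gamma+\lambda)\psi-\mathcal K^\pi w.$$

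**Step 2: The remainder is small.** Restricting the integral to an $\varepsilon$-ball about a maximizer, and using (5) and (12), gives

$$\|\mathcal N_\varepsilon(0)\|_\infty\le C\varepsilon\log(1/\varepsilon). \tag{14}$$

The derivative of $\mathcal N_\varepsilon$ at $w$ is, at each $x$, the average of $\mathcal K^a-\mathcal K^{\pi(x)}$ under the Gibbs measure proportional to $e^{\mathcal K^a(\psi+w)(x)/\varepsilon}\nu(da)$.

For almost every $x$, this measure concentrates at $\pi(x)$ as $\varepsilon+\|w\|_2\to0$. This follows from the uniqueness of the maximizer, the full support of $\nu$, and (12). By dominated convergence and (12), the Lipschitz constant of $\mathcal N_\varepsilon$ on $\{\|w\|_2\le r\}$ tends to zero as $\varepsilon+r\to0$.

**Step 3: The linear problem.** The spectrum of $\mathcal L$ is countable and can accumulate only at $(1-\gamma\bar\tau)/g$. This point has modulus at most $1/g$, because $\gamma\bar\tau\le2$. Choose $\mu\in(1/g,1)$ so that no spectral point has modulus $\mu$.

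Split $L^2=E_s\oplus E_u$ according to the spectrum inside and outside this circle. The space $E_u$ is finite-dimensional. By density, $E_s$ has a complement $\mathcal Y$ consisting of trigonometric polynomials.

For sequences, put $\|n\|_\mu=\sup_k\mu^{-k}\|n_k\|_2$. Given $\|n\|_\mu<\infty$, choose $w_0\in\mathcal Y$ with

$$P_uw_0=-\sum_{k\ge0}(\mathcal L|_{E_u})^{-k-1}P_un_k,$$

where $P_u$ is the projection onto $E_u$ along $E_s$. The solution of $w_{k+1}=\mathcal Lw_k+n_k$ then depends linearly on $n$. Summing geometric series forwards on $E_s$ and backwards on $E_u$ gives $\|w\|_\mu\le C\|n\|_\mu$.

**Step 4: The nonlinear problem.** Since $\mu g>1$, (14) gives $\|(\mathcal N_{\varepsilon_k}(0))_k\|_\mu\to0$ as $M\to\infty$. Choose $r$ small and then $M$ large. By Step 2, inserting $n_k=(\bar\tau/g)\mathcal N_{\varepsilon_k}(w_k)$ into Step 3 defines a contraction of $\{\|w\|_\mu\le r\}$ into itself.

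Its fixed point solves (13), with $w_0\in\mathcal Y$ and $\|w_k\|_2\to0$. In particular, $V_0=M(\psi+w_0)\in C_b^5$. Gaussian smoothing keeps all later iterates in $C_b^5$.

Finally, (12)–(14) imply

$$\|w_{k+1}\|_\infty\le g^{-1}\|w_k\|_\infty+C\big(\|w_k\|_2+\varepsilon_k\log(1/\varepsilon_k)\big).$$

Thus $\|w_k\|_\infty\to0$, and $g^{-k}V_k\to M\psi$ uniformly. ∎
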